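# The Complexity of Comparing BosonSampling States

Claude

*Autonomous unpublished manuscript*

A BosonSampling state $\mathcal U|\boldsymbol f\rangle$ is the image of a Fock state under a Gaussian unitary. Iosue et al. [1] proved that four moments determine such a state and that a description of it can be learned in polynomial time. They judge the description by its overlap with the true state, and their bound on this overlap is informative when the errors are inverse polynomial in the number of modes. At constant error the overlap can be exponentially small. For unrelated unitaries it can vanish, as in the Hong–Ou–Mandel effect [2], and it is #P-hard to approximate [3]. This raises a question:

*How far apart can two BosonSampling states be before their overlap can vanish, or becomes hard to compute from their descriptions?*

We show that both happen at the same sharp threshold. It does not depend on the number of modes, and it is set by the symplectic eigenvalues of the state.

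Consider $\mathcal U|\boldsymbol f\rangle$ and $\mathcal V|\boldsymbol f\rangle$, without displacements as in [1]. Let $n$ modes be occupied, with $f_1,\dots,f_n\ge1$, and allow any number of empty modes. The occupied modes have symplectic eigenvalues $\nu_i=2f_i+1$. For $\mathcal W=\mathcal U^\dagger\mathcal V$, write $\mathcal W^\dagger a\mathcal W=\alpha a+\beta a^\dagger$. Let $A,B,C$ be the blocks of $(\alpha^\dagger)^{-1}$, $\beta\bar\alpha^{-1}$, $-\bar\alpha^{-1}\bar\beta$ on the occupied modes. The Bargmann kernel of $\mathcal W$ [4, Ch. 4] gives

$$\langle\boldsymbol f|\mathcal U^\dagger\mathcal V|\boldsymbol f\rangle=\langle0|\mathcal W|0\rangle\,Z,\qquad Z=\boldsymbol f!\,[z^{\boldsymbol f}w^{\boldsymbol f}]\exp\left(z^TAw+\tfrac12z^TBz+\tfrac12w^TCw\right),\tag{1}$$

where brackets extract a coefficient. Since $|\langle0|\mathcal W|0\rangle|=|\det\alpha|^{-1/2}$, the difficulty lies in $Z$. It is a hafnian in general, and equals $\operatorname{per}A$ for standard BosonSampling.

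For $s\in\mathbb C^n$, put $\hat s=\operatorname{diag}(s)\oplus\operatorname{diag}(s)$. Using the operator norm throughout, define the *mismatch* $\Delta$ by

$$N=\begin{pmatrix}A&B\\C&A^T\end{pmatrix},\qquad M_c=\hat\nu^{1/2}(\hat cN-I)\hat\nu^{1/2},\qquad\Delta=\min_{c\in\mathbb C^n}\|M_c\|.\tag{2}$$

The vector $c$ absorbs the phase and scale of each mode.

**Theorem 1** (Non-orthogonality). *If $\Delta<1$, the two states are not orthogonal. More precisely, $\|M_c\|\le\delta<1$ implies $|c^{\boldsymbol f}Z|\ge(1+\delta)^{-n}$.*

In general, a zero-free region of this kind yields only a quasi-polynomial algorithm. Our proof gives a polynomial one.

**Theorem 2** (Efficient comparison). *Given $N$, $\boldsymbol f$, $\varepsilon\in(0,1)$ and a bound $\Delta\le\delta<1$, a randomized classical algorithm outputs $\widetilde Z$ such that $|\widetilde Z-Z|\le\varepsilon|Z|$ with probability at least $2/3$. Its running time is polynomial in $n$, $f_{\max}$, $1/\varepsilon$, $1/(1-\delta)$ and the bit length of $N$.*

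**Theorem 3** (Sharpness). *Fix $\delta>1$ and an integer $f\ge1$. Restrict to linear optical unitaries, with exactly $f$ photons in every occupied mode and with $\Delta<\delta$. Some such pairs of states are orthogonal, and approximating their fidelity $|Z|^2$ within a factor of $2$ is #P-hard.*

Inputs have rational real and imaginary parts, and hardness is under polynomial-time Turing reductions. Theorems 1 and 2 hold for every complex $A$ and all symmetric $B,C$, whether or not they come from a unitary. Two special cases are worth recording.

**Corollary 4.** *(a) If the symplectic matrix $S$ of $\mathcal U^\dagger\mathcal V$ satisfies $\|S-I\|<1/(2f_{\max}+2)$, then $\Delta<1$.*

*(b) For complex matrices with $\|X\|\le r$, approximating $\operatorname{per}(I+X)$ to relative error takes randomized polynomial time for each fixed $r<1/3$, and is #P-hard for each fixed $r>1/3$. For every square matrix $X$, all roots of $\operatorname{per}(zI-X)$ satisfy $|z|\le3\|X\|$, and the constant $3$ is optimal.*

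**Obstacles and relation to earlier work.** Table 1 compares algorithms in the single-photon case. Gurvits's estimator [5] has additive error and cannot resolve a permanent that is exponentially smaller than $\|A\|^n$. For complex matrices near the identity, known zero-free regions and relative-error algorithms assume entrywise dominance [6–8]. A Gaussian unitary has no preferred geometry, and a perturbation of constant operator norm can have absolute row sums of order $\sqrt n$. Diagonal dominance therefore covers an operator-norm ball of radius only $O(n^{-1/2})$. The recent results [9, 10] concern matrices near the all-ones matrix instead.

| | Matrices | Error | Complexity |
|---|---|---|---|
| Gurvits [5] | all | additive, $\varepsilon\lVert A\rVert^n$ | polynomial |
| Barvinok [7] | complex, diagonally dominant | relative | quasi-polynomial |
| Barvinok [11] | Hermitian, $\lVert A-I\rVert\le1/3$ | relative | polynomial |
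| This work | complex, $\lVert A-I\rVert\le r<1/3$ | relative | polynomial |
| This work | complex, $\lVert A-I\rVert\le r$, with $r>1/3$ | relative | #P-hard |

Table 1: Approximating $\operatorname{per}A$. The condition in [11], eigenvalues in $[1,2]$, has been rescaled.

The closest result is Barvinok's algorithm for well-conditioned positive definite matrices [11], which Lim and Oh extended to certain structured hafnians [12]. Both integrate a positive log-concave function. An overlap of two states is complex, and this positivity is lost. We remove the Hermitian hypothesis at the same radius, allow squeezing and arbitrary Fock numbers, and prove matching hardness. Spectral thresholds are also known for Ising models with real couplings [13, 14].

Our method borrows several ideas. Weingarten represented complex weights by positive measures on a complexified space [15], and Salcedo proposed Gibbs sampling with such representations [16]. Liu, Wang, Yin and Yu deduced zero-freeness from the convergence of Markov chains with complex transition weights [17]. Our contraction step is in the spirit of Earle and Hamilton [18], and turning zeros into hardness is familiar from [19]. What is new is an exactly positive sampler for Fock-state amplitudes that converges all the way to the hardness threshold.

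## Techniques and proofs

**Fock states as functionals on Gaussian weights.** For a function holomorphic near $0$, define

$$L_ig=\sum_{j=0}^{f_i}\binom{f_i}{j}\nu_i^{-j}\,[s_i^j]g,\qquad L=L_1\cdots L_n.$$

For a $2n\times2n$ matrix $M$, let $\Psi_M(s)=\det(I-\hat sM)^{-1/2}$, with $\Psi_M(0)=1$. The following is a form of the hafnian master theorem [20].

**Lemma 5.** *If no $c_i$ is zero, then $c^{\boldsymbol f}Z=L\Psi_{M_c}$.*

*Proof.* Replacing $z_i$ by $c_iz_i$ in (1) multiplies $Z$ by $c^{\boldsymbol f}$. Write the new exponent as $z^Tw+q(z,w)$, and expand $e^q=\sum e_{\boldsymbol j\boldsymbol l}z^{\boldsymbol j}w^{\boldsymbol l}$. Then

$$c^{\boldsymbol f}Z=\sum_{\boldsymbol j\le\boldsymbol f}\binom{\boldsymbol f}{\boldsymbol j}\,\boldsymbol j!\,e_{\boldsymbol j\boldsymbol j}.\tag{3}$$

With $D=\operatorname{diag}(c)$ and $K=(D\oplus I)N(I\oplus D)-I$, we have $q(z,w)=\frac12\binom zw^TK\binom wz$. Let $\zeta$ be a standard complex Gaussian vector and let $\tau\in\mathbb R^n$ be small. Evaluating one Gaussian integral termwise and in closed form gives

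$$\sum_{\boldsymbol j}\boldsymbol j!\,e_{\boldsymbol j\boldsymbol j}\tau^{2\boldsymbol j}=\mathbb E\,e^{q(\tau\bar\zeta,\tau\zeta)}=\det(I-\hat\tau^2K)^{-1/2},$$

where vectors multiply entrywise. Put $\tau_i^2=\nu_is_i$. The matrices $\hat\nu K$ and $M_c$ are conjugate by a diagonal matrix, so the right side becomes $\Psi_{M_c}(s)$. Applying $L$ gives (3). ∎

The hypothesis holds whenever $\|M_c\|<1$, because then $\|\hat cN-I\|<1/3$.

**Positivity on one mode.** We will see that each $L_i$, tilted by the complex weight $\Psi_M$, is integration against a probability measure.

A holomorphic function $\varphi(z)=z+\cdots$ on the unit disc is *starlike of order $1/2$* if $\operatorname{Re}(z\varphi'/\varphi)>1/2$ there. Let $*$ denote the coefficientwise product of power series. We use the following theorem of Ruscheweyh and Sheil-Small [21, §3].

> If $\varphi$ and $\psi$ are starlike of order $1/2$, then so is $\varphi*\psi$, which therefore vanishes only at $0$. If moreover $F$ is holomorphic with positive real part on the disc, then $(\varphi*(\psi F))/(\varphi*\psi)$ has positive real part there.

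**Lemma 6.** *Consider one mode with $f$ photons. Let $p(s)=((1-as)(1-bs))^{-1/2}$ with $|a|,|b|<1$. Then $Lp\ne0$. With $\mu_j=L(s^jp)/Lp$, the function*

$$Q(\omega)=1+2\operatorname{Re}\sum_{j=1}^f\mu_j\bar\omega^j$$

*is a probability density with respect to normalized arc length $d\omega$ on the unit circle $\mathbb T$. For every $g$ holomorphic near the closed unit disc,*

$$\frac{L(pg)}{Lp}=\int_{\mathbb T}g\,Q\,d\omega.\tag{4}$$

*Proof.* Choose $\max(|a|,|b|)<\rho<1$, and set $\varphi(z)=z(1+z/\nu)^f$ and $\psi(z)=zp(z/\rho)$. For $|z|<1$,

$$\operatorname{Re}\frac{z\varphi'}{\varphi}>1-\frac f{\nu-1}=\frac12,\qquad\operatorname{Re}\frac{z\psi'}{\psi}=\frac12\operatorname{Re}\left(\frac1{1-az/\rho}+\frac1{1-bz/\rho}\right)>\frac12.$$

The first inequality is where $\nu=2f+1$ enters.

For any $h$, the value of $\varphi*(zh(z/\rho))$ at $z=\rho$ is $\rho Lh$. Hence $Lp\neq0$. For $|x|<\rho$, apply the cited theorem with $F(z)=(1+xz/\rho)/(1-xz/\rho)$ and evaluate at $z=\rho$. Since $\mu_j=0$ for $j>f$, we get

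$$1+2\operatorname{Re}\sum_{j=1}^f\mu_jx^j>0.$$

Letting $\rho\to1$ and $x\to\bar\omega$ gives $Q\ge0$. Finally, $\int\omega^jQ\,d\omega=\mu_j$ for all $j\ge0$, which proves (4). ∎

For single photons the cited theorem is unnecessary, since $\mu_1=1/(3+(a+b)/2)$ has modulus below $1/2$.

**A Gibbs sampler for complex weights.** Suppose $\|M\|\le\delta$ with $0<\delta<1$, and write $\Psi=\Psi_M$. This function is holomorphic and nonzero on the open polydisc of radius $1/\delta$. Put $R=\delta^{-1/2}$, and let $\mathbb P$ be the closed polydisc of radius $R$. Let $\mathcal A$ be the space of functions holomorphic near $\mathbb P$, with norm $\|g\|_{\mathbb P}=\max_{\mathbb P}|g|$.

Fix all coordinates except $s_i$. Then $\det(I-\hat sM)$ is a polynomial of degree at most two in $s_i$, with no zeros in $|s_i|<1/\delta$. Thus $\Psi$ is a nonzero multiple of a function $p$ as in Lemma 6. We may therefore define $T_i:\mathcal A\to\mathcal A$ by

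$$(T_ig)(s)=\frac{L_i(\Psi g)}{L_i\Psi}=\int_{\mathbb T}g(s_1,\dots,s_{i-1},\omega,s_{i+1},\dots,s_n)\,Q_i(\omega\mid s)\,d\omega.\tag{5}$$

The first expression shows that $T_ig$ is holomorphic. The second shows that $T_i$ is a Markov step, which resamples $s_i$ on the unit circle. Call $T=T_1\cdots T_n$ a *sweep*.

**Proposition 7.** *We have $L\Psi\ne0$. For $g\in\mathcal A$, the number $\langle g\rangle=L(\Psi g)/L\Psi$ lies in the convex hull of $g(\mathbb T^n)$, and*

$$\|T^kg-\langle g\rangle\|_{\mathbb P}\le2R^{-k}\|g\|_{\mathbb P}.\tag{6}$$

*Proof.* After one sweep, every coordinate lies on the unit circle. Hence

$$(Tg)(\mathbb P)\subseteq\operatorname{conv}g(\mathbb T^n).\tag{7}$$

We claim that if $g(\mathbb P)$ lies in a disc of radius $r$, then $g(\mathbb T^n)$ lies in a disc of radius $r/R$. Normalize the first disc to be the unit disc. We may assume $g$ is nonconstant, so that $g_0=g(0)$ has modulus below $1$. For $s\in\mathbb T^n$, the Schwarz–Pick lemma applied to $u\mapsto g(uRs)$ gives

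$$\left|\frac{g(s)-g_0}{1-\bar g_0g(s)}\right|\le\frac1R.$$

This inequality describes a single disc, independent of $s$. Its radius is $R^{-1}(1-|g_0|^2)/(1-R^{-2}|g_0|^2)\le1/R$, which proves the claim.

By (7) and the claim, the compact sets $\operatorname{conv}(T^kg)(\mathbb P)$ are nested and have diameter at most $2R^{-k}\|g\|_{\mathbb P}$. They shrink to a point $m(g)\in\operatorname{conv}g(\mathbb T^n)$.

Since $T_ig$ does not depend on $s_i$, we have $L_i(\Psi T_ig)=L_i(\Psi g)$. Thus $L(\Psi g)=L(\Psi T^kg)$ for every $k$. The functional $L$ is continuous by Cauchy's estimates, so

$$L(\Psi g)=m(g)\,L\Psi.$$

For $g=1/\Psi$, the left side is $1$. Therefore $L\Psi\ne0$, and $m(g)=\langle g\rangle$ for all $g$. ∎

*Proof of Theorem 1.* Take $M=M_c$. By Lemma 5 and Proposition 7,

$$|c^{\boldsymbol f}Z|^{-1}=|\langle1/\Psi\rangle|\le\max_{s\in\mathbb T^n}|\det(I-\hat sM)|^{1/2}\le(1+\delta)^n.\qquad∎$$

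**The overlap in terms of moments.** Keep $M=M_c$ with $\|M\|\le\delta<1$, and let $Y(t)=L\Psi_{tM}$. Then $Y(0)=1$ and $Y(1)=c^{\boldsymbol f}Z$. Applying (3) to $tq$ shows that $Y(t)$ is the expectation in $|\boldsymbol f\rangle$ of the normal ordering of $e^{tq(a^\dagger,a)}$. In the expansion $\log Y(t)=\sum_{d\ge1}P_dt^d$, the coefficient $P_d$ therefore involves only the first $2d$ moments of the state. This expansion converges geometrically.

**Proposition 8.** *For every $d\ge1$, we have $|P_d|\le n\delta^d/d$.*

*Proof.* For $|t|<1/\delta$, Proposition 7 applies to $tM$. Denote its average by $\langle\cdot\rangle_t$. Then $Y(t)\ne0$, and

$$\frac{Y'(t)}{Y(t)}=\langle h_t\rangle_t,\qquad h_t(s)=\tfrac12\operatorname{tr}\left[\hat sM(I-t\hat sM)^{-1}\right].\tag{8}$$

On $\mathbb T^n$ we have $th_t=\frac12\sum_j\lambda_j/(1-\lambda_j)$, where the $2n$ eigenvalues $\lambda_j$ of $t\hat sM$ lie in the open unit disc. Each summand has real part above $-1/2$. Consequently

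$$1+\frac2n\,\frac{tY'(t)}{Y(t)}=1+\frac2n\sum_{d\ge1}dP_dt^d$$

has positive real part for $|t|<1/\delta$. Carathéodory's coefficient inequality bounds its $d$th coefficient by $2\delta^d$. ∎

**Algorithm and error analysis.** The algorithm integrates (8) using the sampler.

*Proof of Theorem 2.* The function $c\mapsto\|M_c\|$ is convex, and $\|M_c\|<1$ confines $c$ to the bounded region $|c_iA_{ii}-1|<1/3$. Convex optimization therefore finds $c$ with $\|M_c\|\le(1+\delta)/2$ in polynomial time. Rename this bound $\delta$ and put $M=M_c$. For integers $k$ and $J>f_{\max}$, one run proceeds as follows.

1. Draw $t$ uniformly from $\{1/J,2/J,\dots,1\}$, and start at $s=(1,\dots,1)$.
2. Perform $k$ sweeps for the weight $\Psi_{tM}$. In step $i$, replace $s_i$ by the $J$th root of unity $\omega$ with probability $Q_i(\omega\mid s)/J$.
3. Output $h_t(s)$.

The probabilities in step 2 sum to one because $Q_i$ is a trigonometric polynomial of degree below $J$. For $t\in[0,1]$, we have $\|h_t\|_{\mathbb P}\le G:=n/(1-\sqrt\delta)$. There are three sources of bias.

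First, Proposition 8 shows that $Y'/Y$ is $n(1-\delta)^{-2}$-Lipschitz on $[0,1]$. This controls the error from the grid in $t$.

Second, stopping after $k$ exact sweeps costs at most $2GR^{-k}$, by (6).

Third, the discrete step agrees with $T_i$ on the powers $s_i^l$ with $l<J-f_{\max}$. If $g\in\mathcal A$ and $\|g\|_{\mathbb P}\le G$, the remaining Taylor terms of $g$ in $s_i$ total at most $GR^{f_{\max}-J}/(1-R^{-1})$ on the unit circle. Both steps are averages over that circle, so their values on $g$ differ by at most twice this amount. Now replace the $nk$ exact steps by discrete ones, one at a time from the first. The later exact steps preserve holomorphy and the bound $G$, and the earlier discrete steps do not increase the supremum norm. The errors therefore add.

The mean output thus differs from $\log Y(1)=\int_0^1Y'/Y\,dt$ by at most

$$\frac n{J(1-\delta)^2}+2GR^{-k}+\frac{2nkG\,R^{f_{\max}-J}}{1-R^{-1}}.$$

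This is below $\varepsilon/8$ for some $k=O((1-\delta)^{-1}\log(2G/\varepsilon))$ and a polynomially large $J$. Each output has modulus at most $G$. By Chebyshev's inequality, the average of $O(G^2/\varepsilon^2)$ runs is within $\varepsilon/4$ of $\log Y(1)$ with probability at least $3/4$. Exponentiating and dividing by $c^{\boldsymbol f}$ gives $\widetilde Z$.

Each density $Q_i$ is computed from a quadratic determinant polynomial and $f_i$ Taylor coefficients of its normalized inverse square root. This requires division by a determinant of modulus at least $(1-\delta)^{2n}$, and by $L_ip$. Taking $g=1/p$ in (4) shows that $|L_ip|\ge1/2$. Polynomially many bits therefore make the arithmetic errors, and the total variation error of every step, exponentially small. ∎

**Orthogonality and hardness above the threshold.** The threshold comes from Bose condensation into one collective mode. Fix $f$ and $\nu=2f+1$, and assume without loss of generality that $1<\delta<2$. Take $B=C=0$ and write $Z(A)$ for (1). If there are $F$ photons in total, $Z(A)$ is a diagonal matrix element of $A^{\otimes F}$. It is therefore homogeneous of degree $F$, with $|Z(A)|\le\|A\|^F$.

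**Lemma 9.** *There are a matrix $A_0$ with algebraic entries and indices $i,j$ such that*

$$\nu\|A_0-I\|<\delta,\qquad Z(A_0)=0,\qquad\kappa:=\frac{\partial Z}{\partial A_{ij}}(A_0)\ne0.$$

*Proof.* For even $k$, let $\Pi$ project onto the uniform vector in $\mathbb C^k$, and put $Z_k(x)=Z(I+x\Pi)$. For $c=(1,\dots,1)$, the weight in Lemma 5 is $(1-\nu x\sum_is_i/k)^{-1}$. Using $(1-u)^{-1}=k\int_0^\infty e^{-ky(1-u)}dy$ coefficientwise gives

$$Z_k(x)=k\int_0^\infty\left(e^{-y}\ell(xy)\right)^kdy,\qquad\ell(y)=\sum_{l=0}^f\binom fl\frac{y^l}{l!}.$$

For $y\ge0$ we have $1+fy\le\ell(y)\le e^{fy}$. Thus $1\le Z_k(x)\le(1-fx)^{-1}$ when $0\le x<1/f$. When $x>1/f$, the function $e^{-y}\ell(xy)$ exceeds $1$ on an interval, so $Z_k(x)$ grows exponentially in $k$.

Suppose a small disc centred at $1/f$ contained no zero of any $Z_k$. The holomorphic roots $Z_k^{1/k}$, chosen positive on the real axis, would be bounded there by $(1+|x|)^f$. They tend to $1$ at real points to the left of $1/f$, and hence on the whole disc by Vitali's theorem. This contradicts the exponential growth to the right.

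So zeros $x$ of the $Z_k$ occur arbitrarily close to $1/f$. For such a zero, the matrix $A=(1-1/\nu)(I+x\Pi)$ satisfies

$$Z(A)=0,\qquad\nu\|A-I\|=\max\{1,|2fx-1|\}.$$

Fix $k$ and $x$ for which the last quantity is below $\delta$.

We next show that the polynomial $Z$ is square-free. Restrict it to block diagonal matrices with $2\times2$ blocks. Each block contributes the factor

$$\sum_{l=0}^f\binom fl^2(A_{11}A_{22})^{f-l}(A_{12}A_{21})^l=\prod_{l=1}^f(A_{12}A_{21}-t_lA_{11}A_{22}).$$

The numbers $(1+t_l)/(1-t_l)$ are the roots of the Legendre polynomial of degree $f$, so the $t_l$ are distinct and nonzero. The restriction is therefore nonzero and square-free. A repeated factor of $Z$ would be homogeneous and would restrict to a repeated factor of the same degree. Hence there is none.

It follows that points with nonzero gradient are dense in the zero set of $Z$. Move to such a point near $A$, say with $\partial Z/\partial A_{ij}\ne0$. Perturb the other entries to Gaussian rationals and solve $Z=0$ for the $(i,j)$ entry by the implicit function theorem. The solution is algebraic. ∎

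*Proof of Theorem 3.* If $\nu\|A-I\|<\delta$, then $A/2$ is a contraction, and so it is the occupied block of an interferometer on twice as many modes. Take $\mathcal V$ to be this interferometer and $\mathcal U=I$. The two states have overlap $2^{-F}Z(A)$, and the choice $c_i=2$ shows that $\Delta<\delta$. With $A=A_0$, they are orthogonal.

For hardness, we use the theorem of Aaronson and Arkhipov that approximating $(\operatorname{per}H)^2$ within any constant factor is #P-hard for integer matrices $H$ [3, §4.1]. Given a nonzero such $H$ of size $r\times r$, let $E_{ij}$ be the matrix unit and set

$$A(\gamma)=I_r\otimes A_0+\gamma H\otimes E_{ij}.$$

The exponential in (1) becomes

$$\prod_{a=1}^re^{z_a^TA_0w_a}\cdot\exp\Big(\gamma\sum_{a,b}H_{ab}\,z_{a,i}w_{b,j}\Big).$$

A monomial of the second factor contributes only if, for every $a$, it has the same degree $l_a$ in $z_{a,i}$ as in $w_{a,j}$. Block $a$ then supplies the factor $(\partial/\partial A_{ij})^{l_a}Z(A_0)$, which vanishes for $l_a=0$. The lowest possible order has every $l_a=1$, and so

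$$Z(A(\gamma))=(\kappa\gamma)^r\operatorname{per}H+O(\gamma^{r+1}).$$

For $|\gamma|\|H\|\le1$ we have $|Z(A(\gamma))|\le3^F$, with $F=fkr$. By Cauchy's estimates, the remainder is at most $2\cdot3^F(|\gamma|\|H\|)^{r+1}$ when $|\gamma|\|H\|\le1/2$. Also, $Z$ is $F3^F$-Lipschitz on $\|A\|\le3$. We may therefore choose a dyadic $\gamma>0$ of polynomial bit length, and round the fixed algebraic matrix $A_0$ to polynomially many bits. This gives a Gaussian rational matrix $A$ with

$$\nu\|A-I\|<\delta,\qquad\left|(\kappa\gamma)^{-r}Z(A)-\operatorname{per}H\right|\le\tfrac1{10}.$$

Since $\operatorname{per}H$ is an integer, a factor-$2$ approximation of the fidelity decides whether it vanishes. If it does not, we obtain $(\operatorname{per}H)^2$ within a factor of $3$. ∎

*Proof of Corollary 4.* For (a), let $\eta=\|S-I\|$. In the basis $(a,a^\dagger)$, the matrix $S$ becomes $\left(\begin{smallmatrix}\alpha&\beta\\\bar\beta&\bar\alpha\end{smallmatrix}\right)$. Let $\widetilde N$ be defined like $N$, but on all modes. The symplectic relations give $(\alpha^\dagger)^{-1}=\alpha-\beta\bar\alpha^{-1}\bar\beta$. Hence $S(x_1,x_2)=(y_1,y_2)$ is equivalent to $\widetilde N(x_1,y_2)=(y_1,x_2)$, and

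$$\|(\widetilde N-I)(x_1,y_2)\|=\|y-x\|\le\eta\|x\|,\qquad\|(x_1,y_2)\|\ge(1-\eta)\|x\|.$$

As $N$ is a principal submatrix of $\widetilde N$, we get $\Delta\le(2f_{\max}+1)\eta/(1-\eta)<1$.

Part (b) is the case $f_i=1$, $B=C=0$ of Theorems 1 and 2, Lemma 9, and the reduction above. For the roots, write $\operatorname{per}(zI-X)=z^n\operatorname{per}(I-X/z)$. ∎

## Broader implications

The learner of [1] turns copies of a BosonSampling state into a classical description. Theorem 2 gives the fidelity between that description and an intended target to relative error, even when a constant miscalibration has made it exponentially small. Second moments set the threshold, and Proposition 8 says how quickly higher moments determine the overlap below it.

The theorems also apply to photon statistics. For an interferometer $\alpha$, the generating function $\mathbb E\prod_ix_i^{n_i}$ of the output counts equals $Z(A)$, where $A$ is the occupied block of $\alpha^\dagger\operatorname{diag}(x)\alpha$. It therefore has no zeros when all $|x_i-1|<1/(2f_{\max}+1)$, whatever the interferometer.

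Three questions remain open. We have not treated the boundary $\Delta=1$. Our hard instances use empty modes, so the threshold may be larger for unitaries with every mode occupied. Finally, we do not know whether two standard BosonSampling states can be orthogonal when every photon is matched individually with fidelity above a constant close to one.
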